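# A Cubic Law for the Residual of Deep Offset-Free ReLU Auto-Encoders on Spherical Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yao *et al.* interpret unsupervised pretraining as Tikhonov regularization, up to errors controlled by the reconstruction residual of a deep tied-weight ReLU auto-encoder without offsets. We determine how small this residual can be. Let the inputs be uniform on the unit sphere of $\mathbb R^d$, and let the first layer have $2d-s$ units, where $s\ge1$. We prove that every such network, whatever its depth and its later widths, has squared residual $\Omega((s/d)^3)$ on a third of the inputs. We construct networks of linear width and logarithmic depth whose squared residual is $O((s/d)^3)$ on 99% of the inputs. The two bounds also match in mean square when $s\ge\log d$. In contrast, exact layerwise pretraining on the population objective, with nondecreasing hidden widths, gives a mean squared residual of order $s/d$. For symmetric signals in Gaussian noise, a corresponding lower bound holds for arbitrary measurable decoders.**

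***Index Terms*— Auto-encoder, layerwise training, lower bound, reconstruction residual, unsupervised pretraining.**

## I. Introduction

Layerwise unsupervised pretraining initializes a deep network by fitting one auto-encoder at a time [2]. Experiments indicate that it acts as a regularizer [3]. Yao *et al.* [1] explained this effect through reconstruction. If the transposed weights map the features back to the input, then a predictor on the features behaves like a linear predictor on the input with a learned Tikhonov penalty. Their approximation lemma and both of their stability bounds contain an error term that depends on the reconstruction residual. The strength of these results is therefore decided by how small the residual can be made.

The case of zero residual is understood. A layer with the $2d$ rows $\pm e_1,\ldots,\pm e_d$ reconstructs every input in $\mathbb R^d$. Puthawala *et al.* [4], following Bruna *et al.* [5], characterized injective rectified linear unit (ReLU) layers and proved that fewer than $2d$ units never suffice. This does not tell us how large the error is on typical inputs.

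Quantitative results are available in other settings. Barbier *et al.* [6] computed asymptotic optimal errors for encoders with independent random weights. Shevchenko *et al.* [7] found the optimal risk for odd activations and linear decoders, and Kögler *et al.* [8] studied the benefit of nonlinear and deep decoders for sign encoders. Nguyen [9] analyzed very wide tied auto-encoders. Zhou *et al.* [10] compared joint and layerwise training experimentally. We know of no earlier result that gives the order of the optimal mean squared error over all ReLU encoders and all decoders below the injectivity threshold.

In this article, we study offset-free networks whose first layer is $s$ units short of that threshold, with inputs uniform on the sphere. Deleting $s$ of the rows $\pm e_j$ costs $s/(2d)$ in mean squared residual. We show that exact layerwise pretraining with nondecreasing hidden widths improves on this by at most a factor of three. The best possible order, however, is $(s/d)^3$. This holds for every $s\ge1$ when the residual is measured on 99% of the inputs, and for $s\ge\log d$ when it is measured in mean square.

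The lower bound uses integration by parts, as in the van Trees inequality [11]. That inequality does not apply directly, because the law of the input given the features has sharp boundaries. We smooth these boundaries by revealing a random set of almost active units to the decoder. The upper bound writes some input coordinates into the overlaps of nearly opposite units and reads them back by gradient descent. Unrolling an iteration into network layers is an idea of Gregor and LeCun [12]. A rate of the same shape, dimension cubed over the squared number of constraints, is known in the different problem of consistent reconstruction under uniform noise [13].

Section II fixes the model. Sections III and IV state the lower bound and the matching construction, and Section V compares them with layerwise pretraining. All proofs are collected in Section VI, and Section VII concludes.

## II. Notation and Preliminaries

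We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\phi$ for the entrywise ReLU. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

### A. Tied Stacks and Their Residual

*Definition 1 (Tied stack):* A tied stack of depth $L$ is a sequence of matrices $W^{(l)}\in\mathbb R^{k_l\times k_{l-1}}$, $l=1,\ldots,L$, with $k_0=d$. Put $x^{(0)}=x$ and $x^{(l)}=\phi(W^{(l)}x^{(l-1)})$. Its features, Tikhonov matrix, and residual are

$$\Phi(x)=x^{(L)},\qquad M=W^{(L)}\cdots W^{(1)},\qquad \varepsilon(x)=x-M^\top\Phi(x).$$

This is the residual in [1, eq. (1)]. It is positively homogeneous in $x$. We write $k=k_1\ge1$ and $s=2d-k$.

For every $v\in\mathbb R^d$,

$$\langle Mv,\Phi(x)\rangle=\langle v,x\rangle-\langle v,\varepsilon(x)\rangle. \tag{1}$$

Lemma 1 of [1] obtains a Tikhonov-regularized linear problem by dropping the last term. Over unit vectors $v$, the largest error of this step at $x$ is exactly $\|\varepsilon(x)\|$.

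Let $\Lambda_\varepsilon$ be an upper bound on the residual, and let $n$ be the number of labeled examples. The stability bound in [1, Th. 1] is a term of order $1/n$ plus $O(\sqrt{\Lambda_\varepsilon/n})$. The bound for full fine-tuning in [1, Lemma 2] contains $O(\sqrt{\Lambda_\varepsilon})$.

### B. Layerwise Pretraining

*Definition 2 (Greedy stack):* Given the widths and an input distribution, a tied stack is greedy if each $W^{(l)}$, in turn, is a global minimizer of

$$W\mapsto\mathbb E\big\|x^{(l-1)}-W^\top\phi(Wx^{(l-1)})\big\|^2. \tag{2}$$

This is the pretraining rule of [1] with unlimited unlabeled data and exact optimization.

## III. The Residual Cannot Fall Below the Cubic Rate

We begin with an inequality that allows offsets, any width, and any decoder. It says that accurate reconstruction is rare among inputs that activate too few units.

*Theorem 1:* Let $x=x_0+\sigma z$, where $\sigma>0$, $z\sim\mathcal N(0,I_d)$, and $x_0$ is any random vector independent of $z$. Fix $W\in\mathbb R^{k\times d}$, $b\in\mathbb R^k$, and a measurable map $g:\mathbb R^k\to\mathbb R^d$. Let $\hat x=g(\phi(Wx+b))$, and let $A(x)$ be the number of positive entries of $Wx+b$. For all $0<\Delta\le d$ and $0<\delta\le1$,

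$$\mathbb P\left(A(x)\le d-\Delta\ \text{ and }\ \|x-\hat x\|\le\frac{\sigma(\delta\Delta)^{3/2}}{6(k+d)}\right)\le\delta. \tag{3}$$

Without offsets, no unit is active at both $x$ and $-x$. This gives the following consequence.

*Corollary 1:* Let $1\le k<2d$.

1. In Theorem 1, suppose that $b=0$ and that $x_0$ and $-x_0$ have the same law. Then, for $0<\delta<1/2$,
$$\mathbb P\left(\|x-\hat x\|>\frac{\sigma(\delta s)^{3/2}}{51d}\right)\ge\frac12-\delta. \tag{4}$$
2. Every tied stack with first width $k$ satisfies $\|\varepsilon(x)\|^2\ge c(s/d)^3$ on at least a third of the unit sphere.

The second part covers pretrained and fine-tuned weights alike. For spherical data it forces $\Lambda_\varepsilon\ge c(s/d)^{3/2}$. Hence $\sqrt{\Lambda_\varepsilon/n}$ can be of order $1/n$ only while $n=O((d/s)^{3/2})$. This limits what the stability bounds of [1] can certify, although it does not assert that the algorithms are unstable.

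There is also a limit on prediction. Take $x\sim\mathcal N(0,I_d)$ and apply (4) to the conditional mean of $x$ given the first layer. Summing over coordinates shows that, for some $j$, every predictor built on the frozen features has mean squared error at least $c(s/d)^3$ for the target $x_j$. A linear predictor on the input has no error on this target.

The constant $1/2$ in (4) cannot be increased when $k\ge d$. Indeed, the rows $e_1$ and $te_1+e_j$, $2\le j\le d$, are all active with probability tending to $1/2$ as $t\to\infty$, and they then determine $x$. Symmetry and the absence of offsets also matter, since nonnegative data or large offsets can keep $d$ independent units active.

## IV. A Deep Tied Stack Attains the Cubic Rate

We now show that the lower bound is attained within the architecture of [1]. The Tikhonov matrix of the construction is well conditioned, and its features are bounded on the inputs that it reconstructs well.

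*Theorem 2:* Let $1\le k<2d$ and $0<\delta<1$. Put $\bar s=s+\log(1/\delta)$, and assume $\bar s\le cd$ for a sufficiently small absolute constant $c$. There is a random tied stack, with widths $k,8d,\ldots,8d$ and depth $L\le C\log(d/s)$, that has the following properties.

1. Almost surely, $2I\preceq M^\top M\preceq12I$.
2. For each fixed unit vector $x$, with probability at least $1-\delta$,
$$\|\varepsilon(x)\|^2\le C(\bar s/d)^3\quad\text{and}\quad\|\Phi(x)\|\le C. \tag{5}$$
3. If $\delta\le d^{-12}$, then $\mathbb E\|\varepsilon(x)\|^2\le C(\bar s/d)^3$ for each unit vector $x$.

The law of the stack does not depend on the data. By Fubini's theorem, for any input distribution on the sphere, some realization satisfies (5) on a set of probability at least $1-\delta$.

The idea is as follows. We give a pair of nearly opposite units to all but $r$ coordinates, where $r$ is of order $\bar s$. Each pair is tilted by an angle of order $\alpha\asymp r/d$ toward the $r$ omitted coordinates. For a typical input, about $\alpha d$ pairs have both units active, and each of these supplies an exact linear equation for the omitted coordinates. A similar number of pairs have both units inactive. Their coordinates are lost, but those coordinates are only $\alpha$ times the typical size. The relative squared error is thus of order $\alpha\cdot\alpha^2$.

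*Corollary 2 (Cubic law):* Let $x$ be uniform on the unit sphere and $1\le k<2d$. Over all tied stacks with first width $k$, the infimum of the $0.99$-quantile of $\|\varepsilon(x)\|^2$ is $\Theta((s/d)^3)$. Moreover,

$$c\left(\frac sd\right)^3\le\inf\mathbb E\|\varepsilon(x)\|^2\le C\left(\frac{s+\log d}{d}\right)^3. \tag{6}$$

## V. Layerwise Pretraining Stops at the Linear Rate

It remains to compare the optimum with the pretraining rule of [1].

*Theorem 3:* Let $x$ be uniform on the unit sphere, let $k<2d$, and let $k=k_1\le k_2\le\cdots\le k_L$. Greedy stacks exist, and each of them satisfies

$$\frac{s}{6d}\le\mathbb E\|\varepsilon(x)\|^2\le\frac{s}{2d}. \tag{7}$$

The widths in Theorem 2 are nondecreasing, so both theorems apply to the same architecture. For $\log d\le s\le cd$, the mean squared residual of a greedy stack exceeds the infimum for that architecture by a factor $\Theta((d/s)^2)$. When a single unit is missing and $d$ is large, the factor is at least $cd^2/\log^3d$. The cause is that (2) asks each later layer to reproduce its own input, so no later layer corrects the decoder of the first one.

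## VI. Proofs

### A. Proof of Theorem 1

By conditioning and rescaling, we may assume that $x_0$ is fixed and $\sigma=1$. Zero rows of $W$ carry no information, and deleting them can only decrease $A(x)$. Positive rescalings of the other units can be absorbed into $g$. We therefore have at most $k$ preactivations

$$t_j=\langle\theta_j,x\rangle+b_j,\qquad\|\theta_j\|=1,$$

each with a density bounded by $(2\pi)^{-1/2}$.

*Step 1 (Revealing almost active units):* Put $\omega=4k/(3\delta\Delta)$ and $\mathrm I=(-\pi/(2\omega),0)$. Define

$$q(t)=\begin{cases}1,&t\le-\pi/(2\omega),\\ \sin^2(\omega t),&t\in\mathrm I,\\ 0,&t\ge0.\end{cases}$$

This function is continuously differentiable and has a Lipschitz derivative. Given $x$, hide each unit $j$ independently with probability $q(t_j)$. Let $\mathrm J$ be the set of units that are not hidden. It contains every active unit. Let

$$\mathrm E_{\mathrm J}=\{\theta_j:j\in\mathrm J\}^\perp,\qquad D=\dim\mathrm E_{\mathrm J},$$

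and let $P_{\mathrm J}$ be the orthogonal projection onto $\mathrm E_{\mathrm J}$.

Write $|\mathrm J|=A(x)+X$, so that $D\ge d-A(x)-X$. We have

$$\mathbb EX\le\frac{k}{\sqrt{2\pi}}\int_{\mathrm I}\cos^2(\omega t)\,dt=\frac{k}{\sqrt{2\pi}}\cdot\frac{\pi}{4\omega}\le\frac{k}{3\omega}.$$

By Markov's inequality, $X>\Delta/2$ has probability at most $\delta/2$. Therefore

$$\mathbb P\big(A(x)\le d-\Delta,\ D<\Delta/2\big)\le\delta/2. \tag{8}$$

*Step 2 (Fisher information):* Let $\gamma$ be the standard Gaussian density. The joint density of $(\mathrm J,x)$ is

$$p_{\mathrm J}(x)=\gamma(x-x_0)\prod_{j\in\mathrm J}(1-q(t_j))\prod_{j\notin\mathrm J}q(t_j).$$

Fix $\mathrm J$ with $D\ge1$ and a translate $\mathrm F$ of $\mathrm E_{\mathrm J}$. In this step and the next, gradients and divergences are taken along $\mathrm F$. Where $p_{\mathrm J}>0$, put $S=\nabla\log p_{\mathrm J}$. When $D=0$, put $S=0$.

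The factors with $j\in\mathrm J$ are constant on $\mathrm F$, and $-(\log q)''=2\omega^2/q$ on $\mathrm I$. Hence, almost everywhere on $\{p_{\mathrm J}>0\}$,

$$-\operatorname{div}S=D+\sum_{j\notin\mathrm J}\|P_{\mathrm J}\theta_j\|^2\,\frac{2\omega^2}{q(t_j)}\,\mathbf 1\{t_j\in\mathrm I\}. \tag{9}$$

The gradient of $p_{\mathrm J}$ is Lipschitz, and the first two derivatives of $p_{\mathrm J}$ have Gaussian decay. Thus $\int_{\mathrm F}\operatorname{div}\nabla p_{\mathrm J}=0$. On $\{p_{\mathrm J}=0\}$, the gradient vanishes because $p_{\mathrm J}\ge0$, so its divergence vanishes almost everywhere there. On the rest of $\mathrm F$,

$$\operatorname{div}\nabla p_{\mathrm J}=p_{\mathrm J}\big(\|S\|^2+\operatorname{div}S\big).$$

Integrating over all translates and summing over $\mathrm J$ gives $\mathbb E\|S\|^2=-\mathbb E\operatorname{div}S$. Since $\mathbb P(j\notin\mathrm J\mid x)=q(t_j)$, the denominators in (9) cancel in expectation. Using $\delta\Delta\le d$, we obtain

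$$\mathbb E\|S\|^2\le d+2\omega^2\sum_j\mathbb P(t_j\in\mathrm I)\le d+\sqrt{\frac\pi2}\,k\omega\le\frac{2(k+d)^2}{\delta\Delta}. \tag{10}$$

*Step 3 (Small errors are rare):* On $\mathrm F\cap\{p_{\mathrm J}>0\}$, the units in $\mathrm J$ have constant outputs and all other units output zero. So $\hat x$ takes a single value $\hat x_{\mathrm F}$ on this set.

For $R>0$, let $V(x)$ be the radial projection of $P_{\mathrm J}(x-\hat x_{\mathrm F})$ onto the ball of radius $R$. Its divergence is $D$ where $\|P_{\mathrm J}(x-\hat x_{\mathrm F})\|<R$, and it is

$$\frac{(D-1)R}{\|P_{\mathrm J}(x-\hat x_{\mathrm F})\|}\ge0$$

where this norm exceeds $R$. Integration by parts yields

$$D\int_{\mathrm F}p_{\mathrm J}\,\mathbf 1\{\|x-\hat x\|\le R\}\le\int_{\mathrm F}p_{\mathrm J}\operatorname{div}V=-\int_{\mathrm F}\langle\nabla p_{\mathrm J},V\rangle\le R\int_{\mathrm F}p_{\mathrm J}\|S\|.$$

It follows that $\mathbb E[D\,\mathbf 1\{\|x-\hat x\|\le R\}]\le R\,\mathbb E\|S\|$. Choose $R=(\delta\Delta)^{3/2}/(6(k+d))$. By (10),

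$$\mathbb P\big(D\ge\Delta/2,\ \|x-\hat x\|\le R\big)\le\frac{2R}{\Delta}\cdot\frac{\sqrt2\,(k+d)}{\sqrt{\delta\Delta}}\le\frac\delta2.$$

Adding (8) proves (3). ■

### B. Proof of Corollary 1

When $b=0$, we have $A(x)+A(-x)\le k$. By symmetry, $A(x)\le k/2=d-s/2$ with probability at least $1/2$. Apply Theorem 1 with $\Delta=s/2$. Since $k+d\le3d$ and $18\cdot2^{3/2}<51$, we get (4).

For the second part, note that $M^\top\Phi(z)$ is a function of $\phi(W^{(1)}z)$. Apply (4) with $x_0=0$, $\sigma=1$, and $\delta=1/12$. Then $\|\varepsilon(z)\|^2\ge cs^3/d^2$ with probability at least $5/12$. Also $\mathbb P(\|z\|^2>12d)\le1/12$. The claim follows because $z/\|z\|$ is uniform on the sphere and $\varepsilon$ is positively homogeneous. ■

### C. Proof of Theorem 2

We first show that a tied stack can implement an ordinary ReLU decoder.

*Lemma 1:* Let $W^{(1)}\in\mathbb R^{k\times d}$ have rank $d$, and let

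$$\Psi(h)=B\,\phi(A_H\cdots\phi(A_1h))\in\mathbb R^d$$

have $H\ge1$ hidden layers of width at most $k'$, where $k'\ge k$. There is a tied stack of depth $H+2$, with first layer $W^{(1)}$ and later widths $k+k'$, such that

$$M^\top\Phi(x)=\Psi(\phi(W^{(1)}x)),\qquad M^\top M=BB^\top.$$

Up to appended zeros, $\Phi(x)$ is the last hidden layer of $\Psi$.

*Proof:* Choose $P$ with $PW^{(1)}=I_d$. Set

$$W^{(2)}=\begin{pmatrix}I_k\\-I_k\end{pmatrix},\qquad W^{(2+i)}=\begin{pmatrix}A_i&0\\0&I_k\end{pmatrix}\quad(1\le i<H),$$

$$W^{(2+H)}=\begin{pmatrix}A_H&\ A_H\cdots A_1-B^\top P\end{pmatrix}.$$

The output of the first layer is nonnegative, so the second block of units always outputs zero. Thus $\Phi(x)$ is the last hidden layer of $\Psi$. Multiplying the matrices gives $M=B^\top PW^{(1)}=B^\top$. Padding with zero rows and columns gives the stated widths. ■

We use three standard facts; see [14].

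- **(F1)** A standard Gaussian vector in $\mathbb R^p$ has norm in $[\sqrt p/2,2\sqrt p]$, except with probability $2e^{-cp}$. An $N\times r$ standard Gaussian matrix with $r\le N$ has norm at most $3\sqrt N$, except with probability $2e^{-cN}$.
- **(F2)** The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net.
- **(F3)** For a class of sets of VC dimension $V$ and $p$ independent samples, all empirical frequencies are within $C\sqrt{(V+t)/p}$ of their expectations, except with probability $e^{-t}$.

*Step 1 (Encoder):* Let $K\ge2$ and $C_0\ge2$ be large absolute constants, chosen below in this order. Put

$$r=\lceil s/2+C_0\log(C_0/\delta)\rceil,\qquad N=d-r,\qquad\alpha=\frac{Kr}{N},\qquad\beta=\frac{\alpha}{\sqrt r}.$$

Then $r\le C\bar s$. The assumption $\bar s\le cd$ ensures that $r\le d/2\le N$ and $\alpha\le1/2$.

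Draw a uniformly random orthogonal matrix $Q$ and an independent standard Gaussian matrix $G\in\mathbb R^{N\times r}$ with rows $g_j$. Write $Qx=(u,y)\in\mathbb R^N\times\mathbb R^r$. The first layer computes

$$h^+=\phi(\tau+u),\qquad h^-=\phi(\tau-u),\qquad\text{where }\tau=\beta Gy.$$

It uses $2N\le k$ units, and we pad it with zero rows. Its matrix has rank $d$ almost surely.

*Step 2 (Decoder):* For $a\ge0$, the projection of $t$ onto $[-a,a]$ is

$$\operatorname{clip}(t,a)=\phi(t+a)-\phi(t-a)-a. \tag{11}$$

We apply it entrywise. Define

$$w=h^+-\phi(h^+-h^-)=\phi(\tau-|u|),\qquad m=(h^++h^-)/2.$$

If $w_j>0$, both units of pair $j$ are active, and so $m_j=\tau_j$. Let $\eta=1/(160Kr)$ and $y^{[0]}=0$, and iterate

$$y^{[i+1]}=y^{[i]}+\frac\eta\beta\,G^\top\operatorname{clip}\big(m-\beta Gy^{[i]},\,w\big). \tag{12}$$

After $T=\lceil C_1\log(1/\alpha)\rceil$ steps, where $C_1$ is a large absolute constant, put $\hat y=y^{[T]}$ and $\hat\tau=\beta G\hat y$. Then put

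$$\hat u=h^+-h^--\operatorname{clip}(\hat\tau,h^+)+\operatorname{clip}(\hat\tau,h^-). \tag{13}$$

The decoder outputs $Q^\top(\hat u,\hat y)$.

This decoder is an offset-free ReLU network with $T+2$ hidden layers of width at most $6d$:

- The first holds $h^+$, $h^-$, and $\phi(h^+-h^-)$.
- Each of the next $T$ holds these vectors, the vectors $\phi(\pm y^{[i]})$, and the $2N$ units that (11) requires for one step of (12).
- The last holds $h^+$, $h^-$, $\phi(\pm\hat y)$, and the $4N$ units required for (13).

Before the rotation $Q^\top$, the output rows have disjoint supports. A row for $\hat u_j$ has two entries of magnitude $2$ and four of magnitude $1$. A row for $\hat y_j$ has two entries of magnitude $1$. Hence

$$BB^\top=Q^\top\operatorname{diag}(12I_N,2I_r)\,Q.$$

Lemma 1, followed by padding, gives a tied stack with later widths $8d$ and depth $T+4\le C\log(d/s)$. This proves the first property.

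*Step 3 (A good event):* By rotation invariance and homogeneity, the law of $(\|\varepsilon(x)\|,\|\Phi(x)\|)/\|x\|$ is unchanged if $(u,y)$ is taken to be a standard Gaussian vector independent of $G$. We do so from now on. Put

$$a=\beta\|y\|,\qquad\xi=\frac{Gy}{\|y\|},\qquad\nu=\frac wa,\qquad\mathrm B=\{j:|u_j|<2a|\xi_j|\}.$$

Thus $\tau=a\xi$ and $\nu_j=\phi(\xi_j-|u_j|/a)$. In particular, $\nu$ is supported on $\mathrm B$. We claim that the following conditions hold together, except with probability $Ce^{-cr}$.

- **(E1)** $\sqrt r/2\le\|y\|\le2\sqrt r$, $\|u\|\ge\sqrt N/2$, and $\|G\|\le3\sqrt N$.
- **(E2)** $\big\|\sum_{j\in\mathrm B}g_jg_j^\top\big\|\le160Kr$.
- **(E3)** For every unit vector $e\in\mathbb R^r$, at least $Kr/1600$ indices satisfy both $\nu_j\ge1$ and $|\langle g_j,e\rangle|\ge0.01$.

Condition (E1) follows from (F1). For the other two, condition on a value of $y$ allowed by (E1). Then $\alpha/2\le a\le2\alpha\le1$.

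For (E2), fix a unit vector $e$. Since $\mathbb P(j\in\mathrm B\mid g_j)\le2a|\xi_j|$, the Cauchy–Schwarz inequality gives

$$\mathbb E\exp\left(\tfrac18\mathbf 1\{j\in\mathrm B\}\langle g_j,e\rangle^2\right)\le1+2a\,\mathbb E\left[|\xi_j|\exp\left(\tfrac18\langle g_j,e\rangle^2\right)\right]\le1+3a.$$

The terms are independent across $j$, and $3aN\le6Kr$. By Markov's inequality,

$$\sum_{j\in\mathrm B}\langle g_j,e\rangle^2\le8(6K+4)r\le80Kr,$$

except with probability $\exp(-4r)$. By (F2), condition (E2) fails with probability at most $\exp(-r)$.

For (E3), let $\mathrm J_0=\{j:|u_j|\le a\}$. Each index belongs to $\mathrm J_0$ independently with probability at least $a/2\ge\alpha/4$. By Chernoff's bound, $|\mathrm J_0|\ge Kr/8$, except with probability $\exp(-Kr/32)$. Given $(u,y)$, the vectors $g_j$ with $j\in\mathrm J_0$ are independent standard Gaussians. Consider the sets

$$\big\{g:\ \langle g,y/\|y\|\rangle\ge2,\ |\langle g,e\rangle|\ge0.01\big\},\qquad\|e\|=1.$$

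Each has Gaussian measure at least $0.022-0.008>0.01$. Each is a fixed set intersected with a union of two half-spaces, so the class has VC dimension $O(r)$. If $K$ is large enough, (F3) shows that every one of these sets contains at least $0.005|\mathrm J_0|$ of the vectors, except with probability $\exp(-r)$. The corresponding indices have $\nu_j\ge2-1=1$. This proves (E3).

We choose $C_0$ so that the total failure probability is at most $\delta$.

*Step 4 (Recovering $y$):* Assume (E1)–(E3), and let $e^{[i]}=(y-y^{[i]})/\|y\|$. In (12), we may replace $m$ by $\tau$, because the two agree wherever $w_j>0$. Therefore

$$e^{[i+1]}=e^{[i]}-\eta\,G^\top\operatorname{clip}(Ge^{[i]},\nu),\qquad\|e^{[0]}\|=1.$$

Let $\|e\|\le1$ and $f=\operatorname{clip}(Ge,\nu)$. We have

$$\langle Ge,f\rangle\ge\|f\|^2,\qquad\|G^\top f\|^2\le\frac{\|f\|^2}{\eta},\qquad\|f\|^2\ge\frac{Kr}{1600}\cdot10^{-4}\|e\|^2.$$

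The first inequality holds entrywise. The second follows from (E2), since $f$ is supported on $\mathrm B$. The third follows from (E3) applied to $e/\|e\|$. Together they give

$$\|e-\eta G^\top f\|^2\le\|e\|^2-\eta\|f\|^2\le(1-c)\|e\|^2.$$

Hence $\|e^{[T]}\|\le\alpha$ when $C_1$ is large enough. By (E1),

$$\|y-\hat y\|^2\le4\alpha^2r,\qquad\|\tau-\hat\tau\|^2\le36\alpha^4N=36K\alpha^3r. \tag{14}$$

*Step 5 (Recovering $u$):* Let $\tilde u$ be given by (13) with $\tau$ in place of $\hat\tau$. Then $\|\hat u-\tilde u\|\le2\|\hat\tau-\tau\|$.

Suppose $j\notin\mathrm B$, so that $|u_j|\ge2|\tau_j|$. If $u_j\ge0$, then $h_j^-=0$ and $h_j^+=u_j+\tau_j\ge|\tau_j|$, which gives $\tilde u_j=u_j$. The case $u_j\le0$ is symmetric.

For $j\in\mathrm B$, the identity $u_j=\phi(u_j)-\phi(-u_j)$ gives $|\tilde u_j-u_j|\le4|\tau_j|$. By (E2),

$$\|\tilde u-u\|^2\le16a^2\sum_{j\in\mathrm B}\xi_j^2\le C\alpha^2r.$$

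With (14), this yields $\|\varepsilon(x)\|^2\le C\alpha^2r\le Cr^3/d^2$. Since $\|x\|^2\ge N/4\ge d/8$, the first bound in (5) follows.

By (E1) and (14), the vectors $h^+$, $h^-$, $\hat\tau$, and $\hat y$ all have norm at most $C\|x\|$. This gives the second bound in (5).

*Step 6 (Mean square):* Whether or not the good event holds, $\|w\|\le\|\tau\|\le\beta\|G\|\|y\|$. Thus (12) gives $\|\hat y\|\le T\eta\|G\|^2\|y\|$, and (13) gives $|\hat u_j|\le2(h_j^++h_j^-)$. Consequently,

$$\frac{\|\varepsilon(x)\|}{\|x\|}\le CT(1+\|G\|)^2.$$

The Gaussian moment bound $\mathbb E\|G\|^8\le Cd^4$ [14] shows that the square root of the fourth moment of this ratio is at most $CT^2d^2\le Cd^3$. By the Cauchy–Schwarz inequality, the bad event contributes at most $Cd^3\sqrt\delta$ to its second moment. When $\delta\le d^{-12}$, this is at most $Cd^{-3}\le C(\bar s/d)^3$. ■

### D. Proof of Corollary 2

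Both lower bounds follow from the second part of Corollary 1. For the upper bounds, apply Theorem 2 with $\delta=0.01$ and with $\delta=(2d)^{-12}$, respectively, and select a realization by Fubini's theorem. If the condition $\bar s\le cd$ fails, take all weights to be zero. Then $\|\varepsilon(x)\|^2=1\le C(\bar s/d)^3$. ■

### E. Proof of Theorem 3

By homogeneity, replacing the uniform input by $z\sim\mathcal N(0,I_d)$ multiplies every objective (2), and the mean squared residual, by $d$. We work with $z$.

For $l\ge2$, the input $x^{(l-1)}$ is nonnegative and $k_l\ge k_{l-1}$. The identity matrix padded with zero rows therefore makes (2) zero. Hence every minimizer satisfies $W^{(l)\top}x^{(l)}=x^{(l-1)}$ almost surely, and the residual of a greedy stack equals the residual of its first layer.

Taking any $k$ of the $2d$ vectors $\pm e_j$ as rows gives the first layer a loss of $s/2$. This proves the upper bound.

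For the lower bound, let $W\in\mathbb R^{k\times d}$ be arbitrary and put $\Gamma=W^\top W$. Let $a_i$ be the squared norms of its nonzero rows, and let $\rho_{ij}$ be the cosines between them. We have

$$z-W^\top\phi(Wz)=(I-\Gamma/2)z-\tfrac12W^\top|Wz|.$$

The first term is odd and the second is even, so they are orthogonal in $L^2$.

Let $\chi(\rho)$ be the covariance of the absolute values of two standard Gaussians with correlation $\rho$. The Hermite expansion of the absolute value contains only even degrees. Hence $0\le\chi(\rho)\le\kappa\rho^2$, where $\kappa=\chi(1)=1-2/\pi>1/3$. Discarding the squared mean gives

$$\mathbb E\big\|W^\top|Wz|\big\|^2\ge\sum_{i,j}a_ia_j\rho_{ij}\chi(\rho_{ij})\ge\kappa\Big(2\sum_ia_i^2-\|\Gamma\|_F^2\Big).$$

Write $\operatorname{tr}\Gamma=\sum_ia_i=2d\mu$. Then $\sum_ia_i^2\ge4d^2\mu^2/k$ and $\|\Gamma\|_F^2\ge4d\mu^2$. It follows that

$$\begin{aligned}\mathbb E\|z-W^\top\phi(Wz)\|^2&\ge d-2d\mu+\frac{1-\kappa}{4}\|\Gamma\|_F^2+\frac\kappa2\sum_ia_i^2\\&\ge d\left[1-2\mu+\mu^2\left(1+\frac{\kappa s}{k}\right)\right]\\&\ge\frac{d\kappa s}{k+\kappa s}\ \ge\ \frac{\kappa s}{2}\ \ge\ \frac s6.\end{aligned}$$

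The second line also shows that the objective tends to infinity with $\|W\|_F$, so a minimizer exists. Dividing by $d$ gives (7). ■

## VII. Conclusion

We have determined the order of the smallest residual available to the Tikhonov interpretation of pretraining, for offset-free tied ReLU stacks on spherical data. With $2d-s$ first-layer units, the optimal squared residual is $\Theta((s/d)^3)$ on 99% of the inputs for every $s\ge1$, and in mean square for $s\ge\log d$. Exact layerwise pretraining with nondecreasing hidden widths attains only $\Theta(s/d)$ in mean square.

Our upper bound is not uniform over the whole sphere, and its constants are not optimized. For $s<\log d$, the mean square bounds differ by a factor of at most $O(\log^3d)$. Closing this gap, and deciding whether joint gradient training reaches the cubic rate, remain open.
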